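# Stability and optimality in convex models with structured perturbations of coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Finite-dimensional convex models are studied when their coefficient matrix is perturbed within a prescribed linear space. We introduce "triangularly independent" spaces, which include every choice of individual coefficients and every space spanned by matrices of rank one. For these spaces, structural stability is equivalent to Robinson's condition on a subspace containing the feasible set. Also, a parameter at which an optimal solution exists is locally optimal if, and only if, a saddle-point inequality holds on a fixed face with a rational multiplier function. This requires neither stability nor a constraint qualification. For every other space, each of the two characterizations fails in some model. A corresponding complexity dichotomy is proved for linear models with algebraic data.*

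**Key words:** *stable convex model, structured perturbation, Robinson's condition, optimal parameter, Lagrange multiplier function*

**AMS subject classifications:** 90C25, 90C31, 90C60

## 1. Introduction

A convex system is stable under small changes of *all* its coefficients exactly when it satisfies Robinson's regularity condition [11, 12]. In most models only some coefficients can change, and a system may then be stable without being regular. This paper gives a condition that replaces regularity, and determines all linear spaces of perturbations for which it does so.

Stability under perturbations of specific coefficients was studied by Trujillo-Cortez and Zlobec [16]; see also [17, 18]. They relate lower semi-continuity of the feasible set mapping to that of two auxiliary mappings, which still has to be verified. Gfrerer and Mordukhovich [6] give first- and second-order sufficient conditions for a uniform error bound under general perturbations. Their characterization of that bound has stability of the reference point as one of its conditions. The structured distances to ill-posedness of Peña [10] and Lewis [9] measure the loss of regularity, so they vanish for systems that are not regular. Solvability throughout a given box of coefficients is studied in interval analysis [4, 7]. For linear inequalities it is equivalent to the existence of a common solution [15], while for equations it is NP-hard to test.

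We reduce the space of decision variables in at most $n$ steps, using only the unperturbed constraints and the space of perturbations. If that space is triangularly independent, the stable points are exactly the feasible points that survive the reduction (*Theorem 2*). This holds for arbitrary closed convex constraints. If the constraints are linear, or the feasible set is bounded, then mere solvability for all small perturbations yields a solution that is a rational function of the perturbation.

Locally optimal parameters have been characterized for stable perturbations [17] and for models that have Lagrange multipliers at every parameter [16]. The question of removing both assumptions is raised in [16]. We answer it for convex models with triangularly independent perturbations of coefficients (*Theorem 3*). The saddle-point inequality is exact, the set on which it holds does not depend on the parameter, and the multiplier function is rational.

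Triangular independence is also necessary for these results (*Theorem 4*). For linear models built from independent copies of a fixed space with algebraic data, it separates polynomial-time from coNP-hard tests of solvability, stability of a point, and local optimality (*Theorem 5*).

The reduction is modelled on the facial reduction of Borwein and Wolkowicz [2], and the way of writing perturbations is borrowed from robust control [3]. The main new step is to show that arbitrarily small perturbations can enforce every stage of the reduction.

## 2. Stability

Let $\mathcal S$ be a linear space of real $m\times n$ matrices, called a *structure*, and let $D\subset\mathbb R^m\times\mathbb R^n$ be closed and convex. Consider the system
$$(\theta x,x)\in D,\qquad \theta\in\mathcal S, \tag{C,θ}$$
with feasible set $\mathrm F(\theta)=\{x:(\theta x,x)\in D\}$. The system is *linear* if $D$ is polyhedral.

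For closed convex sets $C$ and $X$, the constraints $(A+\theta)x\in C$, $x\in X$ correspond to $D=\{(z,x):Ax+z\in C,\ x\in X\}$. A right-hand side is treated as a column whose variable is fixed at one. Thus (C,θ) covers linear and semidefinite systems. It also covers the faithfully convex constraints $\varphi(Bx+c)+d^Tx+\alpha\le0$ of [16] with perturbed $B,c,d,\alpha$.

We work around $\theta^\star=0$. "For small $\theta$" means for all $\theta$ in a neighborhood of $0$ in $\mathcal S$. Rational functions are understood to have no pole at $0$. Norms are Euclidean, and "ri" denotes the relative interior.

**Definition 1.** *A point $x\in\mathrm F(0)$ is stable if $\operatorname{dist}(x,\mathrm F(\theta))\to0$ as $\theta\to0$ in $\mathcal S$. The system is structurally stable if $\mathrm F(0)\neq\emptyset$ and all its points are stable, i.e., $\mathrm F$ is lower semi-continuous at $0$.*

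For a linear subspace $V\subset\mathbb R^n$, put
$$\mathcal SV=\operatorname{span}\{\theta x:\theta\in\mathcal S,\ x\in V\},\qquad D_V=D\cap(\mathcal SV\times V).$$

**Definition 2.** *The subspace $V$ is regular if $\{z:(z,x)\in D_V\text{ for some }x\}$ is a neighborhood of $0$ in $\mathcal SV$.*

This is Robinson's condition with variables in $V$ and right-hand side changes in $\mathcal SV$. If $\mathcal SV=\{0\}$, it means that $D_V\ne\emptyset$. The usual argument shows that it is sufficient for stability, whatever the structure.

**Theorem 1.** *Let $V$ be regular. Then $\mathrm F(0)\cap V\neq\emptyset$, and $\operatorname{dist}(x,\mathrm F(\theta))=O(\|\theta\|)$ for each $x\in\mathrm F(0)\cap V$. Moreover, there is a rational function $x(\theta)$ such that $(\theta x(\theta),x(\theta))\in\operatorname{ri}D_V$ for small $\theta$.*

**Proof.** Linear maps commute with relative interiors [13, Theorem 6.6], so $\operatorname{ri}D_V$ contains a point $(0,\bar x)$. The affine hull of $D_V$ projects onto $\mathcal SV$. Hence there are a linear map $R:\mathcal SV\to V$ and $r>0$ such that $(z,\bar x+Rz)\in\operatorname{ri}D_V$ whenever $z\in\mathcal SV$, $\|z\|\le r$.

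Take $x\in\mathrm F(0)\cap V$ and put $x_t=(1-t)x+t\bar x$, $0\le t\le1$. By convexity, $(z,x_t+Rz)\in D_V$ for $z\in\mathcal SV$, $\|z\|\le tr$. For small $\theta$, the equation $z=\theta(x_t+Rz)$ has the solution
$$z=(I-\theta R)^{-1}\theta x_t\in\mathcal SV,$$
and $\|z\|\le\kappa\|\theta\|$ with $\kappa$ independent of $t$. The choice $t=\kappa\|\theta\|/r$ gives the estimate. The choice $t=1$ gives the rational function. □

We now construct the largest regular subspace. For $y\in\mathbb R^m$ and $x\in\mathbb R^n$, let $[y,x]$ denote the linear form $\theta\mapsto y^T\theta x$ on $\mathcal S$.

*Reduction.* Start with $V_0=\mathbb R^n$. If $V_j$ is regular or $D_{V_j}=\emptyset$, stop and put $V^\star=V_j$. Otherwise, separation gives a nonzero $\lambda_j\in\mathcal SV_j$ such that $\lambda_j^Tz\ge0$ on $D_{V_j}$. Put
$$V_{j+1}=\{x\in V_j:[\lambda_j,x]=0\}.$$

**Lemma 1.** *The reduction stops after at most $n$ steps. Either $V^\star$ is the largest regular subspace, or $D_{V^\star}=\emptyset$ and there is no regular subspace.*

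**Proof.** Since $\lambda_j$ is not orthogonal to $\mathcal SV_j$, we have $V_{j+1}\ne V_j$. If $V\subset V_j$ is regular, then $\lambda_j^Tz\ge0$ on a neighborhood of $0$ in $\mathcal SV$. So $\lambda_j\perp\mathcal SV$ and $V\subset V_{j+1}$. Thus $V^\star$ contains every regular subspace. □

The converse of *Theorem 1* depends on the structure.

**Definition 3.** *A family of pairs $(y_1,x_1),\dots,(y_k,x_k)$ is triangular if $[y_i,x_j]=0$ whenever $i>j$. The structure $\mathcal S$ is triangularly independent (abbreviated: TI) if, in every triangular family, the nonzero members of the list $[y_1,x_1],\dots,[y_k,x_k]$ are linearly independent.*

**Lemma 2.** *The structure $\mathcal S$ is TI if it is spanned by one matrix of rank one, or if $\{\theta x:\theta\in\mathcal S\}=\mathbb R^m$ for every $x\ne0$. Sums of TI structures are TI. If $\mathcal S$ is TI, so are $\mathcal S^T$ and $A\mathcal SB$ for fixed matrices $A,B$.*

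**Proof.** In the first two cases, $[y_i,x_i]\ne0$ and $[y_j,x_j]\ne0$ imply $[y_i,x_j]\ne0$. So a triangular family has at most one nonzero diagonal form. For a sum, restrict a relation $\sum c_i[y_i,x_i]=0$ to each summand. This gives $c_i=0$ whenever $[y_i,x_i]$ is nonzero on that summand. For $\mathcal S^T$, interchange $y_i$ and $x_i$ and reverse the order. For $A\mathcal SB$, use the pairs $(A^Ty_i,Bx_i)$. □

Hence every space spanned by matrices of rank one is TI. Examples are the matrices supported on a given set of positions, the symmetric, Hankel and Toeplitz matrices, and the matrices with zero row and column sums. Complex matrices with a given support, written in real form, are also TI. The multiples of the identity $I_2$ are not TI, and neither are the upper triangular matrices of order $k\ge2$ with trace zero.

The next lemma says that one output of a perturbation can be switched off while another is preserved. It is essential that the constant does not depend on $y$.

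**Lemma 3.** *Let $\mathcal S$ be TI.*

(i) *Given a subspace $V$ and $\lambda\in\mathbb R^m$, put*
$$V'=\{x\in V:[\lambda,x]=0\},\qquad \mathcal S'=\{\theta\in\mathcal S:\lambda^T\theta x=0\text{ for all }x\in V\}.$$
*There is a constant $c$ such that, for all $y\in\mathbb R^m$ and $\theta\in\mathcal S$, some $\theta'\in\mathcal S'$ satisfies $\|\theta'\|\le c\|\theta\|$ and $y^T\theta'x=y^T\theta x$ for all $x\in V'$.*

(ii) *Only finitely many subspaces are of the form $Z(y)=\{x:[y,x]=0\}$.*

**Proof.** We use a standard expansion. Every sequence $y^\nu$ in a Euclidean space has a subsequence of the form $\sum_i\alpha_i^\nu y_i$, with finitely many fixed vectors $y_i$, $\alpha_i^\nu>0$ and $\alpha^\nu_{i+1}/\alpha^\nu_i\to0$. Indeed, if infinitely many terms vanish, take the empty sum. Otherwise let $y^\nu/\|y^\nu\|\to y_1$ along a subsequence, put $\alpha_1^\nu=y_1^Ty^\nu$, and repeat with the remainder in $y_1^\perp$.

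(i) Let $\|\cdot\|'$ denote the norm of the restriction of a linear form to $\mathcal S'$. We first prove that, for some $c$,
$$\|[y,x]\|\le c\,\|[y,x]\|'\qquad\text{for all }y\in\mathbb R^m,\ x\in V'. \tag{2.1}$$
Take sequences $y^\nu\in\mathbb R^m$ and $x^\nu\in V'$. Along a subsequence, expand them as $\sum\alpha_i^\nu y_i$ and $\sum\beta_j^\nu x_j$, with $x_j\in V'$. Suppose that $J=\{(i,j):[y_i,x_j]\ne0\}$ is not empty. List its minimal elements, for the componentwise order, as $(i_1,j_1),\dots,(i_k,j_k)$ with
$$i_1>\dots>i_k,\qquad j_1<\dots<j_k.$$
For $r>s$, minimality of $(i_s,j_s)$ gives $(i_r,j_s)\notin J$. So the pairs $(y_{i_r},x_{j_r})$ form a triangular family.

Their diagonal forms are linearly independent even on $\mathcal S'$. Indeed, a combination of them that vanishes on $\mathcal S'$ equals $[\lambda,a]$ for some $a\in V$. Since all $x_j$ lie in $V'$, the family remains triangular when $(\lambda,a)$ is appended as its last pair. By TI, the combination is trivial.

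Put $\gamma^\nu=\max_r\alpha^\nu_{i_r}\beta^\nu_{j_r}$. For every non-minimal $(i,j)\in J$ we have $\alpha^\nu_i\beta^\nu_j=o(\gamma^\nu)$. Therefore there are $c_1,c_2>0$ such that
$$c_1\gamma^\nu\le\|[y^\nu,x^\nu]\|'\le\|[y^\nu,x^\nu]\|\le c_2\gamma^\nu\qquad\text{for large }\nu. \tag{2.2}$$
If (2.1) failed, we could choose the sequences with $\|[y^\nu,x^\nu]\|>\nu\|[y^\nu,x^\nu]\|'$. Then $J\ne\emptyset$, and (2.2) would be contradicted.

Now fix $y$ and $\theta$. The forms $x\mapsto y^T\theta'x$ on $V'$, with $\theta'\in\mathcal S'$ and $\|\theta'\|\le c\|\theta\|$, make up a compact convex set. Its support function is $c\|\theta\|\,\|[y,x]\|'$, which is at least $y^T\theta x$ by (2.1). So the set contains the form $x\mapsto y^T\theta x$.

(ii) Suppose that the subspaces $Z(y^\nu)$ are all distinct. Expand a subsequence of $y^\nu$ and put $Z=\bigcap_iZ(y_i)$. Then $Z\subset Z(y^\nu)$, so for large $\nu$ there is $x^\nu\in Z(y^\nu)\setminus Z$. Expand $x^\nu$ as well. Since $x^\nu\notin Z$, the set $J$ is not empty. Now (2.2), with $\lambda=0$ and $V=\mathbb R^n$, contradicts $[y^\nu,x^\nu]=0$. □

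A convex set $D'$ is said to have *closed projections* if $D'+G$ is closed for every linear subspace $G$. Polyhedra and compact sets have this property. So does every closed convex set whose recession cone is a subspace, since it is the sum of that subspace and a compact set.

We can now reverse one step of the reduction.

**Lemma 4.** *Let $\mathcal S,V,\lambda,V',c$ be as in Lemma 3. Let $D'$ be a convex set with closed projections such that $\lambda^Tz\ge0$ on $D'_V$. Suppose that $\theta\in\mathcal S$ and $(\theta x,x)\notin D'$ for all $x\in V'$. Then for every $\varepsilon>0$ there is $\theta''\in\mathcal S$ such that $\|\theta''\|\le c\|\theta\|+\varepsilon$ and $(\theta''x,x)\notin D'$ for all $x\in V$.*

**Proof.** We may assume $D'\ne\emptyset$. Separate the origin strongly from the closed convex set $D'+\{(\theta x,x):x\in V'\}$. This gives $y$ and $\mu$ such that
$$y^Tz+\mu^Tx>0\ \text{ on }D',\qquad y^T\theta x+\mu^Tx=0\ \text{ on }V'.$$
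Take $\theta'\in\mathcal S'$ from *Lemma 3* for this $y$. Let $H$ be the space of linear forms on $V$ that vanish on $V'$. It contains $\eta(x)=-y^T\theta'x-\mu^Tx$.

Put $\mathcal M=\{\sigma\in\mathcal S:y^T\sigma x=0\text{ for all }x\in V'\}$ and define $P,Q:\mathcal M\to H$ by
$$(P\sigma)(x)=\lambda^T\sigma x,\qquad (Q\sigma)(x)=y^T\sigma x.$$
The map $P$ is onto. To see this, note that the forms $\lambda^T\sigma x$ on $V$, with $\sigma\in\mathcal S$, make up a linear space whose common kernel is $V'$. So they fill $H$. Replacing $\sigma$ by $\sigma-\sigma'$, with $\sigma'$ from *Lemma 3*, puts $\sigma$ in $\mathcal M$ without changing this form.

Let $R$ be a linear right inverse of $P$. For large $t>0$, put $\sigma_t=R(tI+QR)^{-1}\eta$. Then $(tP+Q)\sigma_t=\eta$, and $\sigma_t\to0$ as $t\to\infty$. Fix $t$ with $\|\sigma_t\|\le\varepsilon$ and put $\theta''=\theta'+\sigma_t$. For every $x\in V$,
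$$(y^T\theta''x+\mu^Tx)+t\lambda^T\theta''x=y^T\theta'x+\mu^Tx+\eta(x)=0.$$
If $(\theta''x,x)\in D'$, the first term on the left is positive and the second is non-negative. This is impossible. □

**Theorem 2.** *(Characterization of Stability.) Consider the convex system (C,θ) with a TI structure.*

(i) *The set of stable points is $\mathrm F(0)\cap V^\star$.*

(ii) *The system is structurally stable if, and only if, $\mathrm F(0)$ is contained in a regular subspace.*

(iii) *Assume that $D$ has closed projections, or that $\mathrm F(0)$ is bounded. Then the following are equivalent: $\mathrm F(\theta)\ne\emptyset$ for small $\theta$; a regular subspace exists; there is a rational function $x(\theta)$ with $x(\theta)\in\mathrm F(\theta)$ for small $\theta$.*

**Proof.** Let $D'\subset D$ be convex, with closed projections, and disjoint from $\{0\}\times V^\star$. Start with $\theta=0$ on $V^\star$ and apply *Lemma 4* backwards along the reduction. The constants do not depend on $\varepsilon$. Hence
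$$\text{there are arbitrarily small }\theta\in\mathcal S\text{ with }(\theta x,x)\notin D'\text{ for all }x\in\mathbb R^n. \tag{2.3}$$

(i) The points of $\mathrm F(0)\cap V^\star$ are stable by *Lemma 1* and *Theorem 1*. Any other point $x$ is the center of a closed ball $B$ that misses $\mathrm F(0)\cap V^\star$. Apply (2.3) to the compact set $D'=D\cap(\{\|z\|\le1\}\times B)$. We obtain $\mathrm F(\theta)\cap B=\emptyset$ for arbitrarily small $\theta$. So $x$ is not stable.

(ii) This follows from (i), *Lemma 1* and *Theorem 1*.

(iii) By *Theorem 1*, it suffices to prove that solvability for small $\theta$ implies the existence of a regular subspace. Suppose there is none, so that $D_{V^\star}=\emptyset$. If $D$ has closed projections, (2.3) with $D'=D$ is a contradiction.

If $\mathrm F(0)$ is non-empty and bounded, the sets $\mathrm F(\theta)$ are uniformly bounded for small $\theta$. Otherwise, normalizing an unbounded sequence $(\theta^\nu x^\nu,x^\nu)\in D$ with $\theta^\nu\to0$ would give a recession direction $(0,d)$ of $D$ with $d\ne0$. Now apply (2.3) to the intersection of $D$ with a large ball. □

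For individual coefficients the criterion takes a simple form.

**Corollary 1.** *Consider a feasible system $Ax\in C$, $x\in X$, with $C$ and $X$ closed and convex. Let a specified set of entries of $A$ vary independently. The system is structurally stable if, and only if, there is a (possibly empty) set of variables with two properties:*

(a) *these variables vanish at every feasible point of the unperturbed system;*

(b) *with these variables fixed at zero, the system $Ax+z\in C$, $x\in X$ is solvable for all small $z$ supported on the rows in which some remaining variable has a varying coefficient.*

**Proof.** The structure is TI, and every $V_j$ is a coordinate subspace. Conditions (a) and (b) say that a coordinate subspace contains $\mathrm F(0)$ and is regular. □

If all entries vary, including the right-hand side, then (b) involves all rows and we recover Robinson's condition.

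**Example 1.** *Consider*
$$x_1=\theta_1x_0,\qquad x_2=\theta_2x_1,\qquad x_3^2\le\theta_3x_2,\qquad x_0=1.$$
*Since $z_3\ge0$ on $D$, the reduction first sets $x_2=0$. This forces $z_2=0$, so the next step sets $x_1=0$. The third step sets $x_0=0$ and leaves no feasible point. Indeed, $\mathrm F(\theta)=\emptyset$ when $\theta_1\theta_2\theta_3<0$. If any one of the three parameters is held at zero, the system is structurally stable, although Slater's condition fails.*

## 3. Optimality

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex, and consider the model
$$\min_{(x)}\ f(\theta x,x)\quad\text{s.t.}\quad(\theta x,x)\in D. \tag{P,θ}$$
Its optimal value is $f^o(\theta)$, with $f^o(\theta)=+\infty$ if $\mathrm F(\theta)=\emptyset$. The parameter $0$ is *locally optimal* if $f^o(0)\le f^o(\theta)$ for small $\theta$. We use the Lagrangian
$$\mathsf L(z,x,u;\theta)=f(z,x)+u^T(z-\theta x).$$

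Call a face of $D$ *admissible* if, for small $\theta$, it contains $(\theta x,x)$ for every $x\in\mathrm F(\theta)$. The intersection of two admissible faces is admissible, and a proper face of a convex set has smaller dimension. So there is a smallest admissible face, which we denote by $D^=$.

**Theorem 3.** *(Characterization of Local Optimality by Rational Multipliers.) Consider the convex model (P,θ) with a TI structure, and let $x^\star$ be an optimal solution of (P,0). Then $0$ is a locally optimal parameter if, and only if, there is a rational function $u(\theta)$ such that, for small $\theta$,*
$$\mathsf L(0,x^\star,u;0)\le\mathsf L(0,x^\star,u(0);0)\le\mathsf L(z,x,u(\theta);\theta) \tag{SP}$$
*for all $u\in\mathbb R^m$ and all $(z,x)\in D^=$. If $D$ is polyhedral, then $D^=$ can be replaced by $D$.*

**Proof.** The first two terms of (SP) both equal $v=f^o(0)$. Sufficiency follows by putting $z=\theta x$ with $x\in\mathrm F(\theta)$.

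For necessity, we apply *Theorem 2* to a system whose unknowns are the multipliers. Let $K$ be an admissible face. Put
$$E=\{(z,x,t):(z,x)\in K,\ t\ge f(z,x)-v\}$$
and fix $e\in\operatorname{ri}E$. Identify a linear form $h=u^Tz-s^Tx+u_0t$ with its coefficient vector $(s,(u,u_0))$, and put
$$D^\circ=\{h:h\ge0\text{ on }E,\ h(e)=1\}.$$
This set is closed and convex, and $u_0\ge0$ on it.

On $\operatorname{ri}E$ we have $t>f(z,x)-v$. So, by local optimality, the subspace $\{(\theta x,x,0):x\in\mathbb R^n\}$ misses $\operatorname{ri}E$ for small $\theta$. By [13, Theorem 11.2], some linear form vanishes on this subspace and is positive on $\operatorname{ri}E$. After normalization, it solves the system
$$(\theta^Tu,(u,u_0))\in D^\circ. \tag{3.1}$$

The structure of (3.1) is TI by *Lemma 2*. Since $e\in\operatorname{ri}E$, the recession cone of $D^\circ$ is the subspace of forms that vanish on $E$. Hence $D^\circ$ has closed projections. By *Theorems 1* and *2*, system (3.1) has a regular subspace $W$ and a rational solution
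$$h_\theta=u(\theta)^T(z-\theta x)+u_0(\theta)t\ \in\ \operatorname{ri}D^\circ_W .$$
For small $\theta$, both $2h_\theta-h_0$ and $2h_0-h_\theta$ lie in $D^\circ_W$. Therefore
$$0\le\tfrac12h_0\le h_\theta\ \text{ on }E,\qquad 0\le u_0(\theta)\le2u_0(0). \tag{3.2}$$

If $u_0(0)>0$, put $t=f(z,x)-v$ and divide by $u_0(\theta)$. This gives (SP) on $K$, and hence on $D^=$.

If $u_0(0)=0$, then $u_0(\theta)=0$ for small $\theta$. Since $h_0(e)=1$, the set $K'=K\cap\{h_0=0\}$ is a proper face of $K$. It is admissible by (3.2), because $h_\theta$ vanishes at every pair $(\theta x,x)$. We then repeat the argument with $K'$. Starting from $K=D$, the case $u_0(0)>0$ is reached after at most $m+n$ repetitions.

Finally, let $D$ be polyhedral. It suffices to show that (SP) on $K'$ yields (SP) on the preceding face $K$. Let $\tilde u(\theta)$ be the rational multiplier on $K'$, and put $g_\theta=\mathsf L(\cdot,\cdot,\tilde u(\theta);\theta)-v$. This is a finite convex function, non-negative on $K'$. By separation, it has an affine minorant $\ell_\theta$ that is non-negative on $K'$.

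For small $\theta$, the functions $g_\theta$ have a common upper bound $\kappa$ on the unit ball around $(0,x^\star)\in K'$. Since $\ell_\theta(0,x^\star)\ge0$, it follows that $\|\nabla\ell_\theta\|\le\kappa$. Thus $g_\theta\ge-\kappa\operatorname{dist}(\cdot,K')$. By Hoffman's error bound [8] and (3.2), there is a constant $c$ such that
$$\operatorname{dist}(\cdot,K')\le ch_0\le2ch_\theta\quad\text{on }K.$$
Hence $g_\theta+2\kappa ch_\theta\ge0$ on $K$. This is (SP) with the rational multiplier $\tilde u(\theta)+2\kappa c\,u(\theta)$. □

**Example 2.** *Consider*
$$\min\ x_1+x_2\quad\text{s.t.}\quad x_1^2\le\theta_1x_2,\quad(1+\theta_2)x_2=0,\quad\theta_3x_3=0,\quad0\le x_3\le1.$$
*The model is unstable at $0$, and the classical Lagrangian has no saddle point for any small $\theta$. So neither characterization in [16] applies on a full neighborhood of $0$. With $z$ standing for $(\theta_1x_2,\theta_2x_2,\theta_3x_3)$, we have*
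$$D^==\{(z,x):z_1=x_1=z_3=0,\ z_2=-x_2,\ 0\le x_3\le1\}.$$
*For $u(\theta)=(0,\,1/(1+\theta_2),\,0)$ the Lagrangian vanishes on $D^=$. Hence $0$ is locally optimal.*

## 4. Necessity of Triangular Independence

The preceding results do not extend to any other structure.

**Theorem 4.** *For a structure $\mathcal S$ the following are equivalent.*

(a) *$\mathcal S$ is TI.*

(b) *In every structurally stable convex system, $\mathrm F(0)$ lies in a regular subspace.*

(c) *In every linear system, each stable point lies in a regular subspace.*

(d) *Every linear system that is solvable for small $\theta$ has a solution function differentiable at $0$.*

(e) *In every convex model in which (P,0) has an optimal solution and $0$ is locally optimal, (SP) holds with a multiplier function differentiable at $0$.*

**Proof.** By *Theorems 2* and *3*, (a) implies the other statements. Suppose that $\mathcal S$ is not TI. Take a shortest triangular family whose diagonal forms $\tau_i=[y_i,x_i]$ are nonzero and dependent. Then $k\ge2$, and any $k-1$ of the forms are independent. After scaling the $y_i$, the map $\theta\mapsto(\tau_1,\dots,\tau_k)$ is onto the hyperplane
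$$\tau_1+\dots+\tau_k=0.$$
The $x_j$ are linearly independent: if $\sum c_jx_j=0$ and $c_i$ is the last nonzero coefficient, then applying $[y_i,\cdot]$ gives $c_i\tau_i=0$.

In the two systems below, $x$ is constrained to have the form $\sum_jw_jx_j$, and we write $\zeta_i=y_i^Tz$. With $\rho_{ij}=[y_i,x_j]$, the equation $z=\theta x$ gives
$$\zeta_i=\tau_iw_i+\sum_{j>i}\rho_{ij}w_j. \tag{4.1}$$
Put $\delta=\max_i\bigl(|\tau_i|+\sum_{j>i}|\rho_{ij}|\bigr)=O(\|\theta\|)$. We assume $\delta<1$.

*Failure of* (c) *and* (d). Put $w_{k+1}=0$ and define a polytope $D$ by
$$w_1=1,\qquad \zeta_i\le w_{i+1}\le w_i\quad(i=1,\dots,k),\qquad\|z\|_\infty\le1. \tag{4.2}$$
For every $\theta$, some $\tau_i$ is non-positive. Set $w_j=\delta$ for $2\le j\le i$, and $w_j=0$ for $j>i$. By (4.1), this is a solution for small $\theta$. Hence $x_1$ is a stable point.

In every solution, $0\le w_j\le w_{i+1}$ for $j>i$. So (4.1) gives
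$$\tau_iw_i\le\zeta_i+\delta w_{i+1}\le2w_{i+1}. \tag{4.3}$$
In particular $w_2\ge\tau_1/2$, while $w_2=0$ whenever $\tau_2,\dots,\tau_k>0$. Suppose that a solution function is differentiable at $0$. Then $w_2(0)=0$ by continuity, and the derivative of $w_2$ at $0$ vanishes because $w_2\ge0$. This contradicts $w_2\ge\tau_1/2$. So (d) fails, and by *Theorem 1* there is no regular subspace.

*Failure of* (b). Put $r_{k+1}=0$. Let $D$ consist of the pairs $(z,x)$ for which there are $r_3,\dots,r_k\in[0,1]$ such that
$$w_1=1,\qquad w_2=\zeta_1,\qquad\zeta_2\le r_3,$$
$$|w_j|\le r_j,\qquad r_j^2\le\zeta_j+2r_{j+1}\qquad(3\le j\le k).$$
This set is closed and convex, and $\mathrm F(0)=\{x_1\}$.

For small $\theta$ and $3\le j\le k$, take $w_j=\tau_j$ and $r_j=\max_{l\ge j}|\tau_l|$. Then $\zeta_j\ge\tau_j^2-r_{j+1}$, so
$$r_j^2\le\tau_j^2+r_{j+1}\le\zeta_j+2r_{j+1}.$$
Since $\sum\tau_i=0$, the equation $w_2=\zeta_1$ reads $(1-\rho_{12})w_2=-\tau_2+\eta$, where $|\eta|\le kr_3$. It determines $w_2$, and for small $\theta$
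$$\zeta_2\le\tau_2w_2+\delta r_3\le\frac{\delta kr_3}{1-\delta}+\delta r_3\le r_3 .$$
These solutions tend to $x_1$, so the system is structurally stable.

Suppose that $V$ is regular. If $\zeta_i$ does not change sign on $D_V$, then $y_i\perp\mathcal SV$. In that case $\zeta_i=0$ on $D_V$ and $[y_i,x]=0$ on $V$. Applying this successively for $i=k,\dots,3$ gives $r_i=w_i=0$ throughout $D_V$. Then $\zeta_2\le0$ on $D_V$, so $[y_2,x]=w_2\tau_2=0$ and $w_2=0$ there. Hence $\zeta_1=0$ on $D_V$, and $[y_1,x]=\tau_1=0$. This is a contradiction.

*Failure of* (e). The structure $\mathcal S^T$ is not TI either. Let $D^\circ$ be the polytope (4.2) for $\mathcal S^T$. Take $D=\mathbb R^m\times\mathbb R^n$, so that $D^==D$, and
$$f(z,x)=\max\{s^Tx-u^Tz:(s,u)\in D^\circ\}. \tag{4.4}$$
By separation, $f^o(\theta)=0$ if the system $(\theta^Tu,u)\in D^\circ$ is solvable, and $f^o(\theta)=-\infty$ otherwise. So $0$ is locally optimal, with $x^\star=0$. Moreover, $\mathsf L(\cdot,\cdot,u;\theta)\ge0$ everywhere if, and only if, $(\theta^Tu,u)\in D^\circ$. This system has no solution function differentiable at $0$. □

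## 5. Stability and Optimality in Linear Models

Now let $D$ be given by linear inequalities and let $f$ be linear. We consider four questions.

- (Q1) Is the system solvable for small $\theta$?
- (Q2) Is a given point stable?
- (Q3) Is $0$ locally optimal, given that (P,0) has an optimal solution?
- (Q4) Is the system structurally stable?

Fix a structure $\mathcal S_0$. A model is *of type $\mathcal S_0$* if its perturbations are $[\operatorname{diag}(\theta_1,\dots,\theta_r)\ \ 0]$, with independent $\theta_1,\dots,\theta_r\in\mathcal S_0$. The number $r$ is part of the input. Recall that linear programming over a fixed real number field takes polynomial time [1].

**Theorem 5.** *(Complexity Dichotomy.) Let $\mathcal S_0$ have a basis of matrices with real algebraic entries.*

(i) *If $\mathcal S_0$ is TI, then (Q1)–(Q4) are decidable in polynomial time for models of type $\mathcal S_0$ with data in any fixed real number field. The same holds for rational models whose structure is given as the span of rational matrices of rank one.*

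(ii) *If $\mathcal S_0$ is not TI, then there is a real number field over which (Q1)–(Q3) are coNP-hard for models of type $\mathcal S_0$.*

**Proof.** (i) If $D_{V_j}\ne\emptyset$, Farkas' lemma describes the vectors $\lambda\in\mathcal SV_j$ with $\lambda^Tz\ge0$ on $D_{V_j}$ by an explicit linear system. A nonzero one is found, or excluded, by at most $2m$ linear programs.

The sizes of the subspaces $V_j$ remain polynomial. For type $\mathcal S_0$, each $V_j$ is a product over the blocks, and *Lemma 3*(ii) leaves only finitely many possibilities for the factor belonging to a block. For generators $a_lb_l^T$, each $V_j$ is defined by a subset of the equations $b_l^Tx=0$. So $V^\star$ is found in polynomial time, and *Theorem 2* answers (Q1), (Q2) and (Q4).

By *Theorem 3*, question (Q3) is equivalent to (Q1) for the system
$$(\theta^Tu,u)\in\{(s,u):f(z,x)+u^Tz-s^Tx\ge f^o(0)\text{ on }D\}.$$
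Farkas' lemma turns this into an explicit linear system with additional unperturbed variables.

(ii) By Tarski's transfer principle, the family in the proof of *Theorem 4* can be chosen with real algebraic entries. These generate the field. We adapt the reduction of satisfiability to paths with forbidden pairs [5].

Take a formula in conjunctive normal form. We may assume that no clause contains complementary literals and that every variable occurs with both signs. A *conflict* is a pair of occurrences of complementary literals. Build a directed graph from stages placed in series, one for each clause. A stage consists of parallel paths, one for each occurrence in the clause. Such a path has one arc for each conflict involving that occurrence. If $k>2$, append a last stage consisting of a single path with $k-2$ arcs for each conflict. Each conflict now owns $k$ arcs $e_1,\dots,e_k$, numbered from the source towards the sink.

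Give every node a variable $p$, with $p=1$ at the source and $p=0$ at the sink. Give every conflict its own copy of $\mathcal S_0$, and impose
$$w_i=p(\operatorname{tail}e_i),\qquad\zeta_i\le p(\operatorname{head}e_i)\le p(\operatorname{tail}e_i),\qquad\|z\|_\infty\le1.$$
Then $0\le w_j\le p(\operatorname{head}e_i)$ for $j>i$. Call the arc $e_i$ *positive* if $\tau_i>0$ in its copy. Let $\theta$ be small, and let $\delta$ be the maximum over all copies.

If some path from the source to the sink has only positive arcs, then $p$ stays positive along it, as in (4.3). So the system is unsolvable. Otherwise some stage has a non-positive arc on each of its paths, and we choose one from each to form a cut. Put $p=0$ after the cut and $p=\delta$ before it, except at the source. By (4.1), this is a solution. In particular, (Q1) is equivalent to stability of the point with $p=0$ off the source.

The $k$ arcs of a conflict are never all positive. On the other hand, any $k-1$ of them are positive for suitable arbitrarily small perturbations. Thus positive paths occur for arbitrarily small $\theta$ exactly when one can choose an occurrence in each clause without a conflict, i.e., when the formula is satisfiable. This proves the claim for (Q1) and (Q2).

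For (Q3), carry out the construction for $\mathcal S_0^T$ and use the objective (4.4), maximizing over the node variables as well. Linear programming duality writes this maximum as a minimum. The result is a linear model of type $\mathcal S_0$ in which $0$ is locally optimal exactly when the formula is unsatisfiable. □

So structural stability of rational linear systems can be tested in polynomial time when each parameter enters one coefficient. Two coefficients already make the question hard.

**Theorem 6.** *Question (Q4) is coNP-hard for rational linear systems of type $\mathbb RI_2$.*

**Proof.** Given an integer matrix $A$ and an integer $\kappa$, it is coNP-hard to decide whether $s^TAt\le\kappa$ for all $s,t$ with entries in $[-1,1]$; see [14]. The equations $a'=\theta a$, $a''=\theta a'$ use a scalar parameter twice and give $a''=\theta^2a$. So we may multiply affine expressions by squares $p_0,p_j,p_j',q_i,q_i'$ of independent parameters. With $M=\sum|a_{ij}|$, consider
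$$\begin{gathered}
x_0=p_0,\qquad|x_j|\le x_0,\qquad|y_i|\le Mx_0,\qquad\textstyle\sum_iy_i\le\kappa x_0,\\
p_j(x_j-x_0)+p_j'(x_j+x_0)=0,\\
q_i\bigl(y_i-(Ax)_i\bigr)+q_i'\bigl(y_i+(Ax)_i\bigr)=0.
\end{gathered}$$
The equations say that $x_j=t_jx_0$ and $y_i=s_i(Ax)_i$, where
$$t_j=\frac{p_j-p_j'}{p_j+p_j'},\qquad s_i=\frac{q_i-q_i'}{q_i+q_i'}.$$
If a denominator vanishes, the equation is void and we may take that ratio to be zero. The ratios take all values in $[-1,1]$ for arbitrarily small parameters. Hence the system is solvable for small $\theta$ if, and only if, $s^TAt\le\kappa$ always holds. As $\theta\to0$, all solutions tend to the unique solution at $\theta=0$. So solvability for small $\theta$ is here the same as structural stability. □

## 6. Conclusions

For TI perturbations of coefficients, structural stability of a convex system is Robinson's condition on a subspace that contains the feasible set. Applied to the multipliers, the same theory characterizes locally optimal parameters with no stability or Lagrange assumption. By *Theorem 4*, the TI structures are exactly the linear structures for which these statements hold in every model.

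Throughout, the parameter ranges over a full neighborhood in a linear space. One-sided perturbations, stability relative to the set of feasible parameters, and general nonlinear dependence on the parameter are not covered. We also do not know for exactly which structures question (Q4) is coNP-hard for linear systems.
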